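# What Is One More Agent Worth? Optimal Population Based Bandits for Drifting Categorical Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Population based bandit algorithms tune hyperparameters during training by running $B$ agents side by side, and their regret is measured on the best agent of each round. They have been extended to categorical hyperparameters, but in existing guarantees a larger population does not improve the exponent of the drift rate $\omega$. We determine the optimal regret in the Markov drift model for every kernel on a finite search space and every $B\ge2$. At a fixed noise level it is $\Theta(1+T\omega^{(\kappa_B+1)/4})$, with no logarithmic factors. Here $\kappa_B$ is the smallest dimension of a face of the kernel's feature polytope that has more than $B$ vertices. For one categorical variable, each additional agent gains a factor $\omega^{1/4}$. For many variables under the additive overlap kernel, the same gain requires doubling the population. One algorithm attains all of these rates. In contrast, giving the agents distinct categories, as existing hierarchical methods do, forces regret of order at least $\omega^{1/2}$ per round at every population size.

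## 1 Introduction

Good hyperparameters for a reinforcement learning agent change as the agent learns. Population Based Training [1] follows them by training several agents at once and copying the successful ones. Population Based Bandits (PB2, [2]) models this as a batch bandit problem whose reward function is a Gaussian process (GP) drifting at rate $\omega$. Parker-Holder, Nguyen, Desai and Roberts [3] added categorical hyperparameters. Their algorithms, PB2-Mult and PB2-Mix, choose categories with a multiple play bandit, and PB2-Mix also places a time-varying kernel on the categories.

Each agent costs a full training run, so it is natural to ask what one more agent is worth. The existing bounds suggest that it is worth little. Optimizing the block length in the GP bound of [2, 3] gives $\tilde O(\omega^{1/6})$ regret per round for every fixed $B$, when the information gain is polylogarithmic.

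We show that on a categorical search space the population size changes the *exponent*, by an amount that depends on how the kernel lets the variables interact (Table 1).

**Table 1:** Long-run regret per round, for fixed $B$ and fixed noise. The first two rows are stated in their sources for continuous domains.

| Result | Agents | Regret per round | Matching lower bound? |
|---|---|---|---|
| PB2, and the GP term of PB2-Mult [2, 3] | $B$ | $\tilde O(\omega^{1/6})$ | no |
| GP-UCB with constant exploration [6] | 1 | $\tilde O(\omega^{1/4})$ | no |
| This work, any kernel on a finite space | $B\ge2$ | $\Theta(\omega^{(\kappa_B+1)/4})$ | yes |
| This work, one variable with more than $B$ values | $B\ge2$ | $\Theta(\omega^{(B+1)/4})$ | yes |
| This work, overlap kernel on more than $\log_2B$ variables | $B\ge2$ | $\Theta(\omega^{(\lfloor\log_2B\rfloor+2)/4})$ | yes |

We make two kinds of contribution.

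**Technical:** We determine the optimal regret up to constants, uniformly in the horizon, the drift rate and the noise level. The lower bound holds even if every configuration is observed in every round. From two agents on, exploration therefore costs only a constant factor.

**Practical:** We compute the exponent for the kernels of [3], with continuous variables on a grid, and for kernels with higher order interactions. We also show that three natural ways of assigning configurations to agents cap the exponent, however large the population is.

## 2 Related Work

The drift model is due to Bogunovic, Scarlett and Cevher [4]. For one agent and the squared exponential kernel, they bound the regret per round between $\Omega(\omega)$ and $\tilde O(\omega^{1/6})$. Bardou and Thiran [5] study general temporal kernels, and Mandl and Kekkonen [6] improve the upper bound to $\tilde O(\omega^{1/4})$. For finitely many independent arms and one play per round, Slivkins and Upfal [7] study Brownian rewards, and Chen, Golrezaei and Bouneffouf [8] study autoregressive rewards. Charging regret to the time spent near a tie is an idea from this line of work.

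The closest results compare the best of $B$ plays with one fixed arm. Falck and Orton [9] obtain regret $O(T^{1/(B+1)})$ for adversarial experts with full feedback. Their key step is that $B$ perturbed leaders are all overtaken with probability at most $\epsilon^B$, which corresponds to the simplex case of our Lemma 6. Their semi-bandit version needs unbiased estimates, obtained for instance from an extra play. Bhaskara et al. [10] obtain horizon-free regret with two probes in online linear optimization, and with three in stationary stochastic bandits. These works do not treat a drifting optimum, and their exponents do not depend on the structure of the action set.

Preparing several solutions of an uncertain linear program is known as $K$-adaptability [11]. For a single solution, the distance of the cost vector to a tie serves as a margin in [12]. We use a margin of this kind for ties among $B+1$ solutions.

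## 3 The Case for Counting Ties

This section gives intuition only and is not used in the proofs.

### 3.1 Background

An average of $L$ observations has noise of order $L^{-1/2}$, and the reward moves by about $\sqrt{\omega L}$ while they are collected. Rewards can therefore be tracked only to a resolution $\delta\approx\omega^{1/4}$. A population loses about $\delta$ when more than $B$ configurations are within $\delta$ of the best, because it cannot play them all.

### 3.2 Case study: sixteen configurations and seven agents

Suppose the configurations are the values of one variable, with independent rewards. An eight-way tie takes seven coincidences, each of probability about $\delta$. This suggests regret $\delta^8=\omega^2$ per round.

Suppose instead that they are the settings of four binary switches with additive rewards. Three undecided switches already produce an eight-way tie, which suggests regret $\delta^4=\omega$. The additive model has fewer parameters, yet it is harder for a population.

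Both calculations use all seven agents to cover ties, leaving none to watch the other configurations. Reserving an agent for that purpose would lose a factor $\delta$ in the first example. The algorithm must therefore borrow agents at times when they are not needed.

## 4 Population Based Bandits

### 4.1 Online Hyperparameter Selection on a Finite Space

Let $\mathcal Z$ be a finite set of configurations. Any kernel on $\mathcal Z$ can be written as $k(z,z')=\langle\phi(z),\phi(z')\rangle$ with $\phi:\mathcal Z\to\mathbb R^n$. The reward is $f_t(z)=\langle\theta_t,\phi(z)\rangle$, where $(\theta_t)_{t\in\mathbb Z}$ is stationary with law $\mathcal N(0,\mathbf I)$ and
$$
\theta_{t+1,i}=\sqrt{1-\omega_i}\,\theta_{t,i}+\sqrt{\omega_i}\,\xi_{t+1,i}
$$
for independent standard normal innovations $\xi_{t,i}$.

When all $\omega_i$ equal $\omega\in(0,1]$, this is the model of [2, 4]. To include PB2-Mix we allow slower components too. We fix a set $I$ of *fast* coordinates such that every function in
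$$
\mathcal H=\{\langle u,\phi(\cdot)\rangle:u\in\mathbb R^n\}
$$
can be written with $u$ supported on $I$. We assume $\omega_i=\omega$ for $i\in I$, and $0\le\omega_i\le\omega$ otherwise.

In round $t\ge1$ the algorithm chooses $z_t^1,\dots,z_t^B$, using its history of observations and random draws. It then observes $f_t(z_t^b)+\sigma\eta_t^b$ for each $b$. Here $\sigma\in[0,1]$ and the $\eta_t^b$ are independent standard normals. As in [2, 3], regret is measured on the best agent:
$$
r_t=\max_{z}f_t(z)-\max_{b\le B}f_t(z_t^b),\qquad R_{TB}=\sum_{t=1}^Tr_t .
$$

Constants hidden by $\lesssim$, $\gtrsim$ and $\Theta$ may depend on $\phi$, $I$ and $B$. In the theorems and proofs they never depend on $T$, $\sigma$ or the drift rates.

### 4.2 Kernels for Categorical and Mixed Inputs

Let $h=(h_1,\dots,h_m)$ be categorical variables with at least two values each. The *overlap kernel* used by CoCaBO [13] is $k_h\propto\sum_i\mathbf 1\{h_i=h_i'\}$. Let $x$ range over a finite grid on which the kernel $k_x$ is nonsingular, as the squared exponential kernel always is. Writing $\tau_j=(1-\epsilon_j)^{|t-t'|/2}$, the PB2-Mix kernel [3] is
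$$
(1-\lambda)(k_x\tau_1+k_h\tau_2)+\lambda\,k_xk_h\tau_1\tau_2 .
$$
For $\lambda>0$ this fits our model with $\omega=1-(1-\epsilon_1)(1-\epsilon_2)$, because the features of the product term span $\mathcal H$. For $\lambda=0$ we take $\epsilon_1=\epsilon_2=\omega$.

### 4.3 The Feature Polytope

Let $P$ be the convex hull of $\phi(\mathcal Z)$, with vertex set $\mathcal V$ and $N=|\mathcal V|$. We identify each vertex with a configuration that maps to it. If $B\ge N$, playing every vertex gives zero regret. For $1\le B<N$, define
$$
\kappa_B=\min\{\dim F:\ F\text{ is a face of }P\text{ with more than }B\text{ vertices}\},
$$
where $P$ counts as a face of itself.

## 5 Optimal Selection of Categorical Variables

### 5.1 Holding and Scanning

Set the block length and the resolution to
$$
L=\max\{1,\lceil\sigma/\sqrt\omega\rceil\},\qquad\delta=\sqrt{\omega L}.
$$
In $\mathrm{Scan}(\ell)$, one agent plays each vertex $\ell$ times in a fixed order while the other agents stay where they are. The scan replaces the estimate $\hat f(v)$ by the average that this agent observed at $v$. Ties in rankings are broken by a fixed order.

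**Algorithm 1: HoldScan**

*Warm-up.* Run $\mathrm{Scan}(1)$. Then, for $j=0,\dots,j^*$, where $j^*=\lfloor\log_{32}L\rfloor$:

- Put agents 1 and 2 on the two vertices with the largest $\hat f$ for $32^j$ rounds.
- The one with the lower average runs $\mathrm{Scan}(16^{j+1})$ if $j<j^*$, and $\mathrm{Scan}(L)$ if $j=j^*$.

*Main loop.* Repeat the following epoch.

1. **Select.** Put the agents on the set $S$ of the $B$ vertices with the largest $\hat f$. Let $\hat G$ be the largest value of $\hat f$ minus its $(B+1)$-th largest value. Set $M=1+\lfloor\min(\hat G,1)/\delta\rfloor$.
2. **Hold.** Play $S$ in blocks of $L$ rounds. Stop after the first block in which two agents' block averages differ by at least $\delta M^{1/4}$, or after $M$ blocks.
3. **Scan.** The agent with the lowest average in the last block runs $\mathrm{Scan}(L)$.

The vertices outside $S$ trail by about $M\delta$, so they typically need about $M^2$ blocks to catch up. A tie inside $S$ breaks by itself much sooner. The algorithm waits for this to happen and then sends the loser to explore.

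### 5.2 Main theoretical results

**Theorem 1.** *Let $2\le B<N$. For all $T\ge1$, $\omega\in(0,1]$ and $\sigma\in[0,1]$, HoldScan satisfies*
$$
\mathbb E[R_{TB}]\lesssim1+T\,(\omega+\sigma\sqrt\omega)^{(\kappa_B+1)/2}.
$$

**Theorem 2.** *Under the same conditions, every algorithm satisfies*
$$
\mathbb E[R_{TB}]\gtrsim1+T\,(\omega+\sigma\sqrt\omega)^{(\kappa_B+1)/2}.
$$
*This remains true if, after each round, the algorithm also observes every configuration with independent $\mathcal N(0,\sigma^2)$ noise.*

The optimal long-run regret per round is thus of order $\omega^{(\kappa_B+1)/4}$ for fixed $\sigma>0$, and $\omega^{(\kappa_B+1)/2}$ without noise. All proofs are in Appendix A.

## 6 Examples

### 6.1 Exponents for Categorical and Mixed Kernels

**Proposition 3.** *Let $2\le B<N$.*

1. *If the kernel matrix is nonsingular, then $\kappa_B=B$. This covers one categorical variable, the independent GPs of PB2-Mult on a grid, and PB2-Mix with $m=1$ and $\lambda>0$.*
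2. *For PB2-Mix with $m=1$ and $\lambda=0$, we have $\kappa_B=\lceil2\sqrt{B+1}\rceil-2$, provided there are at least $\sqrt{B+1}$ categories and at least $\sqrt{B+1}$ grid points.*
3. *For the overlap kernel, and for PB2-Mix with any $\lambda$, we have $\kappa_B=\lfloor\log_2B\rfloor+1$ whenever $B<2^m$.*
4. *For the kernel $k_h^d$, which allows interactions among up to $d$ variables, and for $B=2^j-1$ with $j\le m$, we have $\kappa_B=\sum_{i=1}^d\binom ji$.*

For example, take fifteen agents and at least four categorical variables. The optimal regret per round has order $\omega^{5/4}$ for additive rewards, $\omega^{11/4}$ with pairwise interactions, and $\omega^4$ with unrestricted interactions.

### 6.2 Assigning Configurations to Agents

**Does it matter how the batch is assembled?** The optimal rate requires the agents to cover a tied face together. Rules that cannot do so reliably stop gaining from a larger population.

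**Proposition 4.** *The following bounds hold in every round.*

1. *For any kernel with $N\ge2$, if the configurations are i.i.d. given the history, as in parallel Thompson sampling [14], then $\mathbb E[r_t]\gtrsim\delta^2$.*
2. *Take the PB2-Mix or PB2-Mult prior with $m=1$ and at least two grid points. If the agents always have distinct categories, then $\mathbb E[r_t]\gtrsim\delta^2$.*
3. *Take the overlap kernel with $m\ge2$. If the $B$ chosen values of $h_2$ are dealt to the agents by an independent uniform permutation, then $\mathbb E[r_t]\gtrsim\delta^3$.*

Part 2 applies to PB2-Mult and PB2-Mix when they select the whole batch, since their dependent rounding step returns distinct categories. With four agents, eight categories and $\lambda>0$, their regret per round is $\Omega(\omega^{1/2})$, while the optimum is $\Theta(\omega^{5/4})$. Part 3 applies to running one multiple play bandit per variable and pairing the outputs at random.

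**Must the algorithm know the kernel?** HoldScan uses only the list of vertices. For every kernel in Proposition 3, all configurations are vertices. The same algorithm therefore attains all of these rates without knowing which interactions are present.

### 6.3 Discussion

The theorems fix the search space and the population size. We have not optimized the constants, and a scan visits a number of configurations that can be exponential in $m$. HoldScan is meant to establish the rates, and we have not tested it on training workloads. It takes $\omega$ and $\sigma$ as inputs. Continuous variables are covered only on a fixed grid. Finally, as in [2, 3], the regret credits the best agent without requiring the algorithm to identify it.

## 7 Conclusion and Future Work

On a finite search space, the value of a population is determined by the lowest-dimensional face of the feature polytope that it cannot cover. The resulting exponent grows linearly in $B$ for one categorical variable, logarithmically for many additive variables, and like $(\log B)^d$ for interactions of fixed order $d$.

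Three questions remain open here. What is the rate when $m$ and $B$ grow as the drift slows? What happens when additive components drift at very different rates and the fastest does not span the others? Can the finite-horizon bound be attained without knowing $\omega$?

## A Theoretical Results

### A.1 Drift and Ties

The definitions of $L$ and $\delta$ give
$$
\tfrac12(\omega+\sigma\sqrt\omega)\le\delta^2\le\omega+\sigma\sqrt\omega\le2,\qquad \frac{\sigma}{\sqrt L}\le\delta,\qquad L\delta^2=\omega L^2\le4. \tag{1}
$$
If $L\ge2$, then $L/2\le L-1<\sigma/\sqrt\omega$, so also $L\delta^2\le4\sigma^2$.

Let $\mathcal F_s$ be generated by $(\theta_t)_{t\le s}$ and the noise of the rounds before $s$. Write
$$
\|X\|_{p,s}=\mathbb E[|X|^p\mid\mathcal F_s]^{1/p},\qquad w_s=1+|\theta_s|.
$$
Hidden constants may now also depend on moment orders. Let $G_q(\theta)$ be the largest of the values $\langle\theta,v\rangle$, $v\in\mathcal V$, minus the $(q+1)$-th largest. We will repeatedly use
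$$
(x-y)_+\le x^{p+1}/y^p\qquad(x\ge0,\ y>0). \tag{2}
$$

**Lemma 5 (Drift).** *For $p\ge1$ and $t\ge s$, we have $\|w_t\|_{p,s}\lesssim w_s$. If $\omega\ell\lesssim1$, then*
$$
\Big\|\max_{s\le t\le s+\ell}|\theta_t-\theta_s|\Big\|_{p,s}\lesssim\sqrt{\omega\ell}\,w_s .
$$

*Proof.* Given $\mathcal F_s$, the vector $\theta_t$ is Gaussian, with mean of norm at most $|\theta_s|$ and covariance at most $\mathbf I$. This gives the first claim. For the second, write
$$
\theta_{t,i}-\theta_{s,i}=\sqrt{\omega_i}\sum_{\tau=s+1}^t\xi_{\tau,i}-(1-\sqrt{1-\omega_i})\sum_{\tau=s}^{t-1}\theta_{\tau,i}.
$$
By Doob's inequality, the maximum of the first term has norm $\lesssim\sqrt{\omega\ell}$. The second term is at most $\omega\sum_{\tau=s}^{s+\ell-1}w_\tau$ in absolute value, which has norm $\lesssim\omega\ell w_s$. ∎

**Lemma 6 (Ties are rare).** *Let $1\le q<N$, $p>\kappa_q$, $a\ge0$ and $\epsilon>0$. Then*
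$$
\mathbb E\big[w_s^a\,(1+G_q(\theta_s)/\epsilon)^{-p}\big]\lesssim\epsilon^{\kappa_q}. \tag{3}
$$
*If $X\ge0$ satisfies $\|X\|_{p',s}\lesssim\epsilon w_s$ for every $p'$, then for fixed distinct vertices $v,v'$,*
$$
\mathbb E(X-G_q(\theta_s))_+\lesssim\epsilon^{\kappa_q+1},\qquad \mathbb E(X-|f_s(v)-f_s(v')|)_+\lesssim\epsilon^2. \tag{4}
$$

*Proof.* Hoffman's bound [15] states that for each matrix $\mathbf A$ there is a constant $H$ such that every $\theta$ lies within distance $H\|(\mathbf A\theta)_+\|_\infty$ of the cone $\{\theta':\mathbf A\theta'\le0\}$.

Suppose $G_q(\theta)\le x$. Then some set $S$ of $q+1$ vertices satisfies $\langle\theta,v'-v\rangle\le x$ for all $v\in S$ and $v'\in\mathcal V$. So $\theta$ is within $O(x)$ of a direction $\theta'$ that is maximized by every vertex of $S$. The maximizers of $\theta'$ form a face, which contains the smallest face $F_S$ containing $S$. Hence $\theta'$ is orthogonal to the linear space parallel to $F_S$, and the projection of $\theta$ on that space has norm $O(x)$. That space has dimension at least $\kappa_q$.

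Let $\nu$ be the standard Gaussian measure weighted by $(1+|\theta|)^a$. It is at most a constant times $\mathcal N(0,2\mathbf I)$. A union bound over $S$ therefore gives $\nu(G_q\le x)\lesssim x^{\kappa_q}$ for all $x>0$. The left side of (3) equals
$$
\int_0^\infty p(1+x)^{-p-1}\,\nu(G_q\le\epsilon x)\,dx\lesssim\epsilon^{\kappa_q}.
$$

For (4), apply (2) to $X+\epsilon$ and $G_q+\epsilon$. This gives
$$
\mathbb E[(X-G_q)_+\mid\mathcal F_s]\lesssim\epsilon\,w_s^{p+1}(1+G_q/\epsilon)^{-p},
$$
and (3) yields the first bound. The second bound is the first one applied to the polytope $[v,v']$ with $q=1$. ∎

### A.2 Theoretical Derivations for HoldScan

Suppose that an epoch begins in round $s$. This event, together with $\hat f$, $S$ and $M$, is determined by $\mathcal F_s$. By (1),
$$
M\delta^2\le\delta^2+\delta\le4 .
$$
For $j\le M$ and $v\in S$, let $Y_j(v)$ be the average that the agent on $v$ would observe in block $j$ if the hold ran for all $M$ blocks. We define it with the same noise variables $\eta_t^b$, so it agrees with the actual average in every block that is played. Let $\mathcal T$ be the event that $\max_{v}Y_j(v)-\min_{v}Y_j(v)<\delta M^{1/4}$ for all $j\le M$.

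**Lemma 7 (Ties break).** *For every $p\ge1$, we have $\mathbb P(\mathcal T\mid\mathcal F_s)\lesssim M^{-p}$.*

*Proof.* Since $B\ge2$, there are distinct $v,v'\in S$. Some function in $\mathcal H$ separates them, so $v_i\ne v_i'$ for a fast coordinate $i$. Put $Z_j=Y_j(v)-Y_j(v')$ and $J=\lceil M^{3/4}\rceil+1$.

Condition on all states and noise through the last round of block $j$, where $j+J\le M$. Then $Z_{j+J}$ is Gaussian. If $t$ is the first round of block $j+J$, the conditional variance of $\theta_{t,i}$ is at least
$$
1-(1-\omega)^{(J-1)L}\ge1-e^{-\delta^2M^{3/4}}\gtrsim\delta^2M^{3/4}.
$$
The average of coordinate $i$ over that block equals $c\,\theta_{t,i}$ plus independent later innovations, where $c=L^{-1}\sum_{l=0}^{L-1}(1-\omega)^{l/2}$. Since $\omega L\le2$, each term with $l\le L/4$ is at least $1-\omega l\ge1/2$. Hence $c\ge1/8$.

The coordinates and the noise are independent, so $Z_{j+J}$ has conditional variance $\gtrsim\delta^2M^{3/4}$. It therefore lies in $[-\delta M^{1/4},\delta M^{1/4}]$ with conditional probability at most $KM^{-1/8}$, for a constant $K$. Applying this to $j=1,1+J,1+2J,\dots$ gives
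$$
\mathbb P(\mathcal T\mid\mathcal F_s)\le\min(1,KM^{-1/8})^{\lfloor(M-1)/J\rfloor},
$$
which decays faster than every power of $M$. ∎

**Lemma 8 (One epoch).** *Let $X$ be the total regret of an epoch that begins in round $s$, and let $A=w_s+\max_v|\hat f(v)-f_s(v)|/\delta$. For every $p\ge1$,*
$$
\mathbb E[X\mid\mathcal F_s]\lesssim L\delta\,A^{8p+10}M^{-p}.
$$

*Proof.* The epoch lasts at most $(M+N)L$ rounds. Throughout the proof, $\hat f$ is the estimate at its start. Set $q=8p+9$.

Let $U$ be the maximum of $|f_t(v)-\hat f(v)|$ over $v\in\mathcal V$ and $s\le t\le s+(M+N)L$. Lemma 5 gives
$$
\|U\|_{q+1,s}\lesssim\delta AM^{1/2}.
$$
Let $U_j'$ be the maximum of $|f_t(v)-Y_j(v)|$ over $v\in S$ and the $NL$ rounds following block $j$. Apply Lemma 5 from the start of block $j$, and note that the averaged noise has standard deviation $\sigma/\sqrt L\le\delta$. This gives $\|U_j'\|_{q+1,s}\lesssim\delta w_s$. Hence $U'=\max_{j\le M}U_j'$ satisfies
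$$
\|U'\|_{q+1,s}\lesssim\delta w_sM^{1/(q+1)}\le\delta AM^{1/8}.
$$

Every vertex outside $S$ trails the estimated leader by at least $\hat G$ under $\hat f$, and $\hat G\ge\delta(M-1)$. So in every round of the epoch,
$$
\max_{\mathcal V}f_t-\max_Sf_t\le(2U-\hat G)_+\le(2U+\delta-\delta M)_+ .
$$
During the scan, the vertex with the lowest last-block average is dropped from $S$. This loses at most a further $(2U'-\Delta)_+$, where $\Delta$ is the largest last-block average minus the smallest. Outside $\mathcal T$ we have $\Delta\ge\delta M^{1/4}$. Thus every round of the epoch satisfies
$$
r_t\le(2U+\delta-\delta M)_++(2U'-\delta M^{1/4})_++2U'\mathbf 1_{\mathcal T}.
$$

By (2) with exponent $q$, the first two terms have conditional expectations
$$
\lesssim\delta A^{q+1}M^{(1-q)/2}\qquad\text{and}\qquad\lesssim\delta A^{q+1}M^{(1-q)/8}.
$$
Both are $\lesssim\delta A^{q+1}M^{-p-1}$. The third term obeys the same bound, by Cauchy–Schwarz and Lemma 7. Multiplying by $(M+N)L\lesssim ML$ finishes the proof. ∎

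**Lemma 9 (Warm-up).** *The expected regret of the warm-up is $O(1)$.*

*Proof.* The first scan has $N$ rounds and costs $O(1)$. Fix a stage $j$. Let $s$ be the first round of the preceding $\mathrm{Scan}(16^j)$, which is deterministic, and let $\hat f$ be the output of that scan. The window from $s$ to the end of stage $j$ has $O(32^j)$ rounds. Since $32^j\le L$, (1) gives $\sqrt{\omega32^j}\le2\cdot32^{-j/2}$.

Let $v,v'$ be the two held vertices, with observed averages $Y(v),Y(v')$. Over the window, let $U$ be the maximum of $|f_t-\hat f|$ on $\mathcal V$, and let $U'$ be the maximum of $|f_t-Y|$ on $\{v,v'\}$. Lemma 5 and $\sigma\le1$ give, for every $p$,
$$
\|U\|_{p,s}\lesssim4^{-j}w_s,\qquad\|U'\|_{p,s}\lesssim32^{-j/2}w_s .
$$

The estimated gap between the first and third vertices is at least $G_2(\theta_s)-2U$. As in Lemma 8, playing $\{v,v'\}$ therefore loses at most $(4U-G_2(\theta_s))_+$ per round. A face with three or more vertices has dimension at least two, so by (4) this has expectation $\lesssim64^{-j}$.

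During the scan, the further loss per round is at most
$$
(2U'-|Y(v)-Y(v')|)_+\le(4U'-|f_s(v)-f_s(v')|)_+ .
$$
Bound the right side by its sum over all pairs of distinct vertices. By (4), its expectation is $\lesssim32^{-j}$.

A stage $j<j^*$ thus costs $\lesssim32^j64^{-j}+16^j32^{-j}=2\cdot2^{-j}$. The last stage costs $\lesssim2^{-j^*}+L\,32^{-j^*}\lesssim1$. The sum is bounded. ∎

*Proof of Theorem 1.* Call a scan *full* if it is the last scan of the warm-up or belongs to the main loop. Every epoch immediately follows a full scan. Full scans start at times in $s_0+L\mathbb N_0$, where $s_0$ is deterministic.

Fix such a time $s$. The event $\mathcal E_s$ that a full scan starts at $s$ belongs to $\mathcal F_s$. On this event an epoch starts at $s+NL$. Let $X_s,\hat f,\hat G,M,A$ refer to that epoch, and put
$$
D=\max_v|\hat f(v)-f_s(v)|/\delta,\qquad G=G_B(\theta_s),\qquad\mu=1+\min(G,1)/\delta .
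$$
By Lemma 5 and (1), both $\|D\|_{p',s}$ and $\|A\|_{p',s}$ are $\lesssim w_s$ for every $p'$. Order statistics are 1-Lipschitz in the maximum norm, so $|\hat G-G|\le2\delta D$. It follows that
$$
\mu\le M+1+2D\le2M(1+D).
$$

Take $p=\kappa_B+1$. Apply Lemma 8 at time $s+NL$, substitute $M^{-p}\le2^p(1+D)^p\mu^{-p}$, and use Cauchy–Schwarz given $\mathcal F_s$. This yields
$$
\mathbb E[X_s\mathbf 1_{\mathcal E_s}]\lesssim L\delta\,\mathbb E\big[w_s^{9p+10}\mu^{-p}\big].
$$
We have dropped the indicator on the right, so this expectation involves only the stationary law of $\theta_s$. Since $\mu^{-p}\le(1+G/\delta)^{-p}+\delta^p$ and $\delta\le\sqrt2$, (3) bounds the right side by a constant times $L\delta^{\kappa_B+1}$.

There are at most $T/L+1$ such times $s\le T$, and regret is nonnegative. Adding Lemma 9 gives
$$
\mathbb E[R_{TB}]\lesssim1+(T+L)\,\delta^{\kappa_B+1}.
$$
Finally $L\delta^{\kappa_B+1}\lesssim L\delta^2\le4$, and (1) gives the stated form. ∎

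### A.3 Lower Bounds

Call a vertex $v$ *unplayed* in round $t$ if $\phi(z_t^b)\ne v$ for all $b$.

**Lemma 10 (An uncovered face).** *Let $F$ be a face of $P$ with $\dim F\ge1$, and let $\beta>0$. Suppose that in round $t$, whatever the history, some vertex of $F$ is unplayed with probability at least $\beta$. Then $\mathbb E[r_t]\gtrsim\delta^{\dim F+1}$, with a constant that also depends on $\beta$. This holds even with the extra observations of Theorem 2.*

*Proof.* We first condition on a near tie along $F$. We then use a change of measure to make an unplayed vertex the winner.

Let $W$ be the linear space parallel to $F$. Choose $\theta^0\in W^\perp$ whose set of maximizers over $P$ is $F$. For a small constant $\rho>0$, every $a\in W^\perp$ with $|a-\theta^0|\le\rho$ is still maximized on all of $F$. Define
$$
\mathcal A=\{a+a':\ a\in W^\perp,\ |a-\theta^0|\le\rho,\ a'\in W,\ |a'|\le\delta\},
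$$
and let $s=t-L$. If $s<0$, the rounds before round 1 simply have no plays or observations. The set $\mathcal A$ lies in a fixed ball, so
$$
\mathbb P(\theta_s\in\mathcal A)\gtrsim\delta^{\dim F}. \tag{5}
$$

Condition on the states and the history through round $s$, with $\theta_s\in\mathcal A$. Let $\mathbb P_s$ be the conditional law of the subsequent trajectory, up to and including $\theta_t$ and the plays of round $t$. By Lemma 5 and Markov's inequality, there is a constant $K$ with $\mathbb P_s(|\theta_t-\theta_s|>K\delta)\le\beta/2$. So some vertex $v$ of $F$ satisfies
$$
\mathbb P_s\big(v\text{ is unplayed and }|\theta_t-\theta_s|\le K\delta\big)\ge\frac{\beta}{2N}. \tag{6}
$$
On this event $f_t(v)-f_t(z)\ge-K'\delta$ for all $z$, where $K'=(K+1)\operatorname{diam}P$.

Since $v$ is a vertex, there is a vector $u$ with $\langle u,v-\phi(z)\rangle\ge K'+1$ whenever $\phi(z)\ne v$. We may take $u$ supported on $I$. There are finitely many vertices, so $|u|\lesssim1$.

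Let $\mathbb Q$ be the image of $\mathbb P_s$ under the map that adds $\delta u(\tau-s)/L$ to $\theta_\tau$ for $s<\tau\le t$ and leaves the algorithm's history unchanged. This map sends the event in (6) into $\{r_t\ge\delta\}$. Hence $\mathbb Q(r_t\ge\delta)\ge\beta/(2N)$.

We bound $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_s)$ by the chain rule.

- The algorithm's choices have the same conditional laws under both measures.
- Each of the $L$ state transitions has its mean shifted by at most $\delta|u|(1/L+\omega)\le3\delta|u|/L$, in coordinates of variance $\omega$. Together they contribute at most $9\delta^2|u|^2/(2\omega L)=9|u|^2/2$.
- The $O(L-1)$ observations strictly between rounds $s$ and $t$ have their means shifted by $O(\delta)$. There are none if $L=1$. Otherwise they contribute $\lesssim L\delta^2/\sigma^2\le4$.

So the divergence is $O(1)$. Data processing gives, for any event $\mathcal B$,
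$$
\mathbb Q(\mathcal B)\log\frac1{\mathbb P_s(\mathcal B)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_s)+\log2 .
$$
Therefore $\mathbb P_s(r_t\ge\delta)\gtrsim1$, and (5) completes the proof. ∎

*Proof of Theorem 2.* A face with more than $B$ vertices always has an unplayed vertex. Lemma 10 with $\beta=1$ gives $\mathbb E[r_t]\gtrsim\delta^{\kappa_B+1}$ for every $t$.

The plays of round 1 are independent of $\theta_1$. Each of their finitely many possible values leaves some vertex unplayed, and that vertex is the unique maximizer over $P$ for a nonempty open set of $\theta_1$. So $\mathbb E[r_1]\gtrsim1$. Combining the two bounds with (1) proves the theorem. ∎

*Proof of Proposition 4.* In each case we apply Lemma 10, using the faces described in Appendix A.4 for parts 2 and 3.

1. Take any edge. One of its endpoints is drawn with probability at most $1/2$, so we may take $\beta=2^{-B}$.
2. The polytope is a simplex or a product of two simplices. In both cases $(x,h)$ and $(x',h)$ span an edge. They are never both played, so $\beta=1$.
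3. Order the values of each variable. Take the square face with $h_1\in\{a,a'\}$, $h_2\in\{b,b'\}$ and the other variables fixed, where $a<a'$ and $b<b'$. With probability at least $1/B!$, the permutation arranges the values of $h_2$ in the same order as those of $h_1$. Then $(a,b')$ and $(a',b)$ are not both played, so $\beta=1/B!$. ∎

### A.4 Faces

*Proof of Proposition 3.* Two feature maps with the same space $\mathcal H$ are linear images of each other. So $\kappa_B$ depends only on $\mathcal H$, and we may choose convenient features. In parts 2–4 the configurations have distinct features of equal norm, so they are all vertices.

*Part 1.* Linearly independent features form a simplex, whose faces with $j+1$ vertices have dimension $j$. In each listed example, $\mathcal H$ contains all functions on $\mathcal Z$.

*Part 2.* Here $\mathcal H$ consists of the functions $g(x)+g'(h)$, so $P$ is linearly isomorphic to a product of two simplices. The face given by $a$ grid points and $b$ categories has $ab$ vertices and dimension $a+b-2$. The least value of $a+b$ subject to $ab\ge B+1$ is $\lceil2\sqrt{B+1}\rceil$. It is attained with $a,b\le\lceil\sqrt{B+1}\rceil$.

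*Part 3.* The space $\mathcal H$ is spanned by indicator functions, so we may use features with entries in $\{0,1\}$. The points of a $j$-dimensional affine space are determined by some $j$ of their coordinates. Hence a face of dimension $j$ has at most $2^j$ vertices, and $\kappa_B\ge\lfloor\log_2B\rfloor+1$.

For the converse, let $j=\lfloor\log_2B\rfloor+1\le m$. Choose sets $A_i$ of two values for $i\le j$ and of one value for $i>j$. The function $\sum_i\mathbf 1\{h_i\in A_i\}$, plus $\mathbf 1\{x=x_0\}$ in the mixed case, belongs to $\mathcal H$. Its maximizers form a face that is a $j$-dimensional cube, with $2^j>B$ vertices.

*Part 4.* Now $\mathcal H$ consists of the polynomials of degree at most $d$ in the one-hot encoding of $h$. It contains the constants, so a face with vertex set $S$ has dimension $\dim(\mathcal H|_S)-1$. The function from part 3 exposes a face with $2^j$ vertices. On these vertices, $\mathcal H$ restricts to the multilinear polynomials of degree at most $d$ in $j$ bits. This face therefore has dimension $\sum_{i=1}^d\binom ji$.

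For the lower bound we use the following result of [16] (see also [17]). For any $2^j$ distinct points of a Boolean cube, the matrix of evaluations of all multilinear monomials of degree at most $d$ has rank at least $\sum_{i=0}^d\binom ji$ over $\mathbb F_2$. The real rank of a $0/1$ matrix is at least its rank over $\mathbb F_2$. So every face with more than $B=2^j-1$ vertices has dimension at least $\sum_{i=1}^d\binom ji$. ∎
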